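# The Probability of Mastery under Adaptive AI Delegation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Huang and Vishnoi model a learner who delegates tasks to an AI at random and adapts the delegation probability to relative performance. Their main theorem concerns the mean-field ODE of this process, where a curve separates eventual mastery from eventual skill loss. We analyze the random process itself over an infinite horizon. For every step size in an explicit range, the learner almost surely settles on one action forever. Both outcomes have positive probability from every interior state, and the level sets of the probability of mastery are increasing curves. As the step size $h$ tends to zero, we expand this probability to all orders on an open set of full measure that contains the separatrix. The expansion gives a Gaussian transition of explicit width of order $\sqrt h$. It also gives sharp asymptotics $C\sqrt h\,e^{-V/h}$ for the probability that the ODE predicts the wrong outcome. The results hold for a general class of convex losses and decay laws.

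## 1 Introduction

A student who hands an exercise to an AI gives up the practice it would have provided. If weaker skill then makes the AI more attractive, a few early choices can decide whether the skill is ever acquired.

Huang and Vishnoi [11] formalize this feedback as a Markov chain in skill and delegation probability, and then pass to its mean-field ODE. Their main result (Theorems 3.1 and 3.2 there) is that the ODE has a high-skill and a low-skill attractor, whose basins are separated by the stable manifold of a saddle.

The ODE approximates the chain for small steps over bounded intervals of rescaled time. An individual learner takes steps of positive size indefinitely, and two learners with the same initial state can make different choices. *With what probability does a learner master the task?*

**Related work.** In [11], the effect of noise on the outcome is examined by simulating a diffusion, and a stochastic theory is left as future work. The revised version [12] retains the deterministic theorem and reports persistence under noise and other losses as an observation. Related bistable models appear in [9, 13, 17]. For one-dimensional stochastic models, outcome probabilities are studied in [2, 10]. Absorption probabilities are a classical subject in mathematical learning theory [16].

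Fluctuations near saddles are analyzed in [1, 18]. Error-function profiles near a saddle are central to Eyring–Kramers laws [5, 14, 19]. Three lines of work are closest to our method:

- Mangel and Ludwig [15] introduced a formal error-function expansion across a separatrix for diffusions.
- Bony, Le Peutrec and Michel [4] construct such profiles to all orders near a saddle, as quasimodes of Fokker–Planck operators.
- Fleming and James [7] prove asymptotic series for finite-horizon exit probabilities of diffusions in regions where the action is smooth.

We use these ideas, together with the large-deviation approach of [8], the regularity theory of value functions [6], and the signed-root transformation from statistics [3]. Our chain has discrete steps, noise in only one coordinate, and non-hyperbolic attractors on the boundary. We therefore prove the required estimates directly.

**Our contributions.**

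- *Lock-in at finite step size.* We prove almost sure convergence of the chain and describe every level set of the probability of mastery (Theorem 3.1).
- *The cost of reversal.* From every interior state, we identify the exponential rate at which the ODE's prediction fails (Theorem 3.2).
- *A complete expansion.* Our main result expands the probability of mastery to all orders, at almost every state and uniformly across the separatrix (Theorem 3.3).
- *The transition window.* We compute its width, prove an $O(\sqrt h)$ normal approximation, and obtain crossing probabilities with relative error $O(h)$ (Theorem 3.4).
- *General losses.* These results, and the deterministic two-basin theorem, hold beyond the quadratic specification (Section 4).

## 2 Model

**Skill and delegation updates.** At round $n$ the learner has skill $\theta_n\in(0,1)$ and delegation level $p_n\in(0,1)$. Given the past, the learner draws $X_n\sim\mathrm{Bern}(p_n)$, where $1$ means delegation and $0$ means practice. The state then moves to

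$$
\begin{aligned}
\theta_{n+1}&=\theta_n+h\,\theta_n(1-\theta_n)\big[(1-X_n)\alpha(\theta_n)-X_n\beta(\theta_n)\big],\\
p_{n+1}&=p_n+h\,p_n(1-p_n)\,g(\theta_n).
\end{aligned}\tag{1}
$$

Dynamics (8) of [11], with that paper's normalization $\theta_d=0$ and with $h=2\eta$, is the case

$$
\alpha=1-\theta,\qquad \beta=\Delta\theta,\qquad g=\kappa\big((1-\theta)^2-(1-\theta_a)^2\big).\tag{2}
$$

Here $\theta_a\in(0,1)$ is the AI's skill and $\kappa,\Delta>0$. Throughout, we assume only the following. "Smooth" means $C^\infty$.

**Assumption A.** The functions $\alpha,\beta,g$ are smooth and bounded on $(0,1)$, and their first derivatives are bounded after multiplication by $\theta(1-\theta)$. Moreover, $\alpha,\beta>0$, $\alpha'\le0\le\beta'$, $g'<0$, and $g(\theta_a)=0$ for some $\theta_a\in(0,1)$.

**Step size.** Call $h>0$ *admissible* if $h\sup|g|<1$ and the maps $\theta+h\theta(1-\theta)\alpha$ and $\theta-h\theta(1-\theta)\beta$ are strictly increasing. The chain then stays in $(0,1)^2$. All small $h$ are admissible. For (2), differentiation shows that every $h<\min\{3,3/\Delta,1/\kappa\}$ is admissible.

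**Dynamics.** We identify a state with $z=(u,v)\in\mathbb R^2$, where $u=\log\frac{\theta}{1-\theta}$ and $v=\log\frac p{1-p}$. Write $Z_n$ for the chain, and put

$$
f_0=(\alpha,g),\qquad f_1=(-\beta,g),\qquad f_a=(1-a)f_0+af_1 .
$$

These fields are bounded and globally Lipschitz in $z$. A step $y\mapsto y+hy(1-y)c$ changes the logit of $y$ by $\log(1+h(1-y)c)-\log(1-hyc)$. Hence action $x\in\{0,1\}$ sends $z$ to

$$
T_xz=z+hF_x(z,h),
$$

where $F_x$ is smooth up to $h=0$ and $F_x=f_x+O(h)$ uniformly. The mean-field ODE is

$$
\dot z=f(z):=(\varphi,g),\qquad \varphi=(1-p)\alpha(\theta)-p\beta(\theta).\tag{3}
$$

**Order and symmetry.** Write $z\preceq z'$ if $\theta\le\theta'$ and $p\ge p'$. For admissible $h$, both $T_0$ and $T_1$ preserve this order, and $T_1z\preceq T_0z$. The flow of (3) also preserves it, by Kamke's comparison theorem.

The reflection $(\theta,p,X)\mapsto(1-\theta,1-p,1-X)$ turns (1) into another model satisfying Assumption A. "By symmetry" refers to this reflection.

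**The mean-field case.** For (2), the theorem of [11] says that (3) has a saddle $z^\dagger$ at

$$
\theta=\theta_a,\qquad p=p^\dagger:=\frac{\alpha(\theta_a)}{\alpha(\theta_a)+\beta(\theta_a)}.
$$

Its stable manifold $\Gamma$ is an increasing graph $p=\psi(\theta)$ from $(0,0)$ to $(1,1)$. Trajectories in $B_+=\{p<\psi(\theta)\}$ tend to $(\theta,p)=(1,0)$, and those in $B_-=\{p>\psi(\theta)\}$ tend to $(0,1)$. Lemma 5.1 proves this under Assumption A.

## 3 Theoretical results

Define the *probability of mastery* by

$$
M_h(z)=\Pr{}_z\big[(\theta_n,p_n)\to(1,0)\big].
$$

The first result requires no small-step limit.

**Theorem 3.1 (Lock-in at every admissible step size).** *Let $h$ be admissible.*

1. *From every state, $X_n$ is almost surely eventually constant. The state tends to $(1,0)$ if the final action is practice, and to $(0,1)$ otherwise.*
2. *$M_h$ is continuous, takes values in $(0,1)$, and is strictly increasing in $\theta$ and strictly decreasing in $p$.*
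3. *For each $q\in(0,1)$, the set $\{M_h=q\}$ is the graph of an increasing homeomorphism $\psi_{h,q}$ of $(0,1)$.*

In particular, a learner can cross $\Gamma$ in either direction. Doing so requires delegating at a frequency different from the current $p$. A *control* is a measurable function $a(t)\in[0,1]$, and its *path* from $z$ solves $\dot z=f_{a(t)}(z)$. Its cost is

$$
J_T(z,a)=\int_0^T \mathrm{KL}\big(a(t)\,\|\,p(t)\big)\,dt,\qquad 
\mathrm{KL}(a\|p)=a\log\frac ap+(1-a)\log\frac{1-a}{1-p}.
$$

Define the *crossing cost* and its signed root by

$$
V(z)=\inf\{J_T(z,a):T\ge0,\ z(T)\in\Gamma\},\qquad 
r=\operatorname{sign}(\psi(\theta)-p)\sqrt{2V}.
$$

Let $\Phi$ be the standard normal distribution function, and put $Y_h=\sqrt h\,\Phi^{-1}(M_h)$. For $z\notin\Gamma$, let $\mathrm{Err}_h(z)$ be the probability that the chain and the ODE have different limits. It equals $M_h$ on $B_-$ and $1-M_h$ on $B_+$.

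**Theorem 3.2 (Cost of crossing the separatrix).** *The function $V$ is finite and continuous, and vanishes exactly on $\Gamma$. As $h\to0$, we have $Y_h\to r$ locally uniformly on $(0,1)^2$, and $-h\log \mathrm{Err}_h\to V$ off $\Gamma$.*

This gives the two-basin picture as the limit of $M_h$, but it determines probabilities only up to factors $e^{o(1/h)}$. The main theorem determines those factors.

**Theorem 3.3 (Complete expansion of the probability of mastery).** *There is an open set $\Omega\subset(0,1)^2$ of full Lebesgue measure, containing $\Gamma$, on which $r$ is smooth. There are smooth functions $r_1,r_2,\dots$ on $\Omega$ such that, for every $k\ge1$ and as $h\to0$,*

$$
M_h(z)=\Phi\!\left(\frac{r(z)+h\,r_1(z)+\dots+h^{k-1}r_{k-1}(z)+O(h^k)}{\sqrt h}\right),\tag{4}
$$

*uniformly on compact subsets of $\Omega$.*

The coefficients are obtained recursively by integration along least-cost paths; see (8). Because the error sits inside $\Phi$, formula (4) controls both $M_h$ and $1-M_h$ in relative terms, even where one of them is exponentially small.

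### 3.1 Analyzing the transition across the separatrix

Define three functions of $\theta$:

$$
\sigma=\theta(1-\theta)(\alpha+\beta)\psi',\qquad 
\gamma=\sigma+(1-2\psi)g,\qquad 
\nu=\psi(1-\psi)\sigma^2 .
$$

Let $\theta(t)$ be the skill along the ODE trajectory from $(\theta,\psi(\theta))$. Define $s(\theta)>0$ by

$$
s(\theta)^2=\int_0^\infty \nu(\theta(t))\exp\Big(-2\int_0^t\gamma(\theta(\tau))\,d\tau\Big)dt.\tag{5}
$$

**Theorem 3.4 (Gaussian window and sharp crossing probability).**

1. *The integral (5) is finite. At the saddle, $s(\theta_a)^2=\frac12\lambda p^\dagger(1-p^\dagger)$, where $\lambda$ is the unstable eigenvalue.*
2. *Uniformly for $\theta$ in a compact subset of $(0,1)$ and all $p\in(0,1)$,*
$$
M_h(\theta,p)=\Phi\!\left(\frac{\psi(\theta)-p}{s(\theta)\sqrt h}\right)+O(\sqrt h).
$$
*For fixed $q$, we have $\psi_{h,q}=\psi-\sqrt h\,s\,\Phi^{-1}(q)+O(h)$ locally uniformly.*
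3. *Uniformly on compact subsets of $\Omega\setminus\Gamma$,*
$$
\mathrm{Err}_h=(1+O(h))\,e^{-rr_1}\sqrt{\frac{h}{4\pi V}}\;e^{-V/h}.
$$

For the default parameters $(\theta_a,\kappa,\Delta)=(0.5,3,2)$ of [11], one finds $p^\dagger=1/3$, $\lambda=(\sqrt{10}-1)/6$ and $s(\theta_a)\approx0.200$. At skill $\theta_a$, the probability of mastery therefore falls from 90% to 10% over a delegation interval of length about $0.513\sqrt h$, up to an $O(h)$ error.

### 3.2 Overview of the proofs

**To Theorem 3.1.** Under uninterrupted practice, $p_n$ eventually decays geometrically, so practicing forever has positive probability. Every sample path returns to states where this probability, or its counterpart for delegation, is bounded below. A coupling gives monotonicity.

**To Theorem 3.2.** Counting action sequences gives large-deviation estimates on bounded time intervals. We reduce to such intervals by showing that a path of bounded cost soon approaches the saddle or enters a region from which recovery is very unlikely.

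**To Theorems 3.3 and 3.4.** Let

$$
H(z,\xi)=\log\big((1-p)e^{\xi\cdot f_0(z)}+p\,e^{\xi\cdot f_1(z)}\big).
$$

The geometric input is the following lemma.

**Lemma 3.5 (Regularity of the crossing cost).** *There is an open set $\Omega\supset\Gamma$ of full measure with these properties.*

1. *The function $r$ is smooth on $\Omega$, $\nabla r\ne0$ on $\Gamma$, and $H(z,-\nabla V)=0$ on $\Omega$.*
2. *Every forward orbit of $b(z):=H_\xi(z,-\nabla V(z))$ starting in $\Omega$ stays in $\Omega$ and converges to $z^\dagger$, which is a hyperbolic sink of $b$.*

Given the lemma, we construct approximate solutions of the equation $M_h(z)=\mathbb E\,M_h(T_Xz)$. We then perturb them into exact upper and lower bounds. Since the orbits of $b$ run toward the saddle, the $o(1)$ error in Theorem 3.2 suffices as boundary data for an interior estimate of any order.

## 4 Model extensions and robustness

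The revised model of [12] allows a general loss $\ell$ and a general decay potential $d$. In our notation,

$$
\alpha=-\ell',\qquad \beta=\Delta d',\qquad g=\kappa\big(\ell(\theta)-\ell(\theta_a)\big).
$$

Assumption A holds whenever $\ell$ and $d$ are smooth and convex on $[0,1]$, with $\ell'<0<d'$ in the interior. It also holds for $\ell=(1-\theta)^{m_1}$ and $d=\theta^{m_2}$ with any real $m_1,m_2\ge1$. All our theorems therefore apply to these models. In particular, Lemma 5.1 proves the two-basin structure for power losses that is observed in [12].

## 5 Omitted details for the dynamics from Section 2

From here on, $c$ and $C$ denote positive constants that may change between occurrences. We use Pinsker's inequality $\mathrm{KL}(a\|p)\ge2(a-p)^2$.

### 5.1 Phase portrait of ODE (3)

**Lemma 5.1 (Two basins).** *The only equilibrium of (3) in $\mathbb R^2$ is a hyperbolic saddle $z^\dagger=(u^\dagger,v^\dagger)$. Its stable manifold is a graph $v=\bar\psi(u)$, where $\bar\psi$ is a smooth bijection of $\mathbb R$ with $\bar\psi'>0$. Trajectories below the graph satisfy $(u,v)\to(+\infty,-\infty)$, and those above it satisfy $(u,v)\to(-\infty,+\infty)$.*

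*Proof.* We have $\varphi_u\le0$, $\varphi_v<0$, $g_u<0$ and $g_v=0$. So the equilibrium is unique, its Jacobian has negative determinant, and its stable eigenvector has positive slope.

Consider the four open quadrants centered at $z^\dagger$. Both $\varphi$ and $g$ are positive in the southwest quadrant and negative in the northeast quadrant. Follow the southwest stable branch backward in time. Both coordinates decrease, so $\varphi$ and $g$ do not decrease, and $u,v\to-\infty$. The slope of the branch is $g/\varphi>0$. The northeast branch is symmetric.

A trajectory below $\Gamma$ cannot remain in either of these two quadrants, since it would be monotone and bounded and would converge to $z^\dagger$. The field points into the southeast quadrant along its two edges, so the trajectory reaches a point $(u_0,v_0)$ of that quadrant.

Choose $u_1\in(u^\dagger,u_0)$ with $\varphi(u_1,v_0)>0$. The set $\{u\ge u_1,v\le v_0\}$ is forward invariant, and $\dot v\le-c$ on it. Thus $v\to-\infty$. For each $U$, the drift $\varphi$ is eventually bounded below by a positive constant on $\{u\le U\}$, so $u\to\infty$. The other basin follows by symmetry. ∎

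### 5.2 The chain on bounded time intervals

Fix $T>0$ and an integer $m\ge T$, and put $\delta=T/m$. For $0\le j<m$, block $j$ consists of the $n_j$ rounds with $\lfloor j\delta/h\rfloor\le n<\lfloor(j+1)\delta/h\rfloor$.

For a vector $\mathbf k$ of integers $0\le k_j\le n_j$, let $E_{\mathbf k}$ be the event that each block $j$ contains $k_j$ delegations. Let $a^{\mathbf k}$ equal $a_j=k_j/n_j$ on $[j\delta,(j+1)\delta)$. For fixed $m$, there are $e^{o(1/h)}$ such vectors.

**Lemma 5.2 (Block estimate).** *Fix $z$, and let $z^{\mathbf k}$ be the path of $a^{\mathbf k}$ from $z$. There is $C=C(z,T)$ such that the following holds for each $m$ and all sufficiently small $h$. Start the chain at $z'$ with $|z'-z|\le1$, and put $\epsilon=\delta+|z'-z|$. Then, for every $\mathbf k$,*

$$
\sup_{t\le T}|Z_{\lfloor t/h\rfloor}-z^{\mathbf k}(t)|\le C\epsilon\ \text{ on }E_{\mathbf k},
\qquad 
\big|h\log\Pr{}_{z'}[E_{\mathbf k}]+J_T(z,a^{\mathbf k})\big|\le C\epsilon .
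$$

*Proof.* Take $h\le\delta^2$. Over block $j$, the chain and the path each perform an Euler step of length $\delta$ for $f_{a_j}$, up to an error $O(\delta^2)$. Gronwall's inequality gives the first estimate.

An action sequence $(x_n)$ has log-probability $\sum_n[x_n\log p_n+(1-x_n)\log(1-p_n)]$. Both logarithms are Lipschitz in $v$. Replacing $p_n$ in block $j$ by $p^{\mathbf k}(j\delta)$ therefore changes the sum by $O(\epsilon/h)$. The event $E_{\mathbf k}$ contains $\prod_j\binom{n_j}{k_j}$ sequences, and

$$
\log\binom{n_j}{k_j}=-n_j\big[a_j\log a_j+(1-a_j)\log(1-a_j)\big]+O(\log(n_j+1)).
$$

Hence

$$
h\log\Pr[E_{\mathbf k}]=-\sum_jhn_j\,\mathrm{KL}\big(a_j\|p^{\mathbf k}(j\delta)\big)+O\big(\epsilon+mh\log(1/h)\big).
$$

The sum differs from $J_T$ by $O(\delta)$, and $mh\log(1/h)\le\delta$ for small $h$. ∎

## 6 Omitted proofs from Section 3

### 6.1 Proof of Theorem 3.1: lock-in

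**Practicing forever.** Under repeated application of $T_0$, the skill increases to $1$. Once it exceeds $\theta_a$, the sequence $p_n$ decreases geometrically. Thus

$$
\Pi(z):=\Pr{}_z[X_n=0\text{ for all }n]=\prod_{n\ge0}(1-p_n)>0 .
$$

Since $T_0$ preserves the order, $\Pi$ is order-increasing and the product converges locally uniformly. So $\Pi$ is continuous. The bound $p_n\le2^np_0$ and dominated convergence give $\Pi(\theta,p)\to1$ as $p\to0$. The symmetric statements hold for delegating forever.

**Almost sure lock-in.** Let $G_1=\{\theta<\theta_a,\,p<1/4\}$ and $G_2=\{\theta>\theta_a,\,p>3/4\}$. Suppose a sample path stays in $G_1$ forever. Then $p_n$ increases to a limit in $(0,1)$, so $g(\theta_n)\to0$ and $\theta_n\to\theta_a$. This is impossible, because skill increments near $\theta_a$ are bounded away from zero in absolute value.

On leaving $G_1$ the chain has $p<1/2$, so it is not in $G_2$. By symmetry, every sample path lies outside $G_1\cup G_2$ infinitely often.

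Each state outside $G_1\cup G_2$ is either $\succeq(\theta_a,3/4)$ or $\preceq(\theta_a,1/4)$. From such states, the probability of repeating one action forever is bounded below. Lévy's zero–one law shows that $X_n$ is almost surely eventually constant. This proves part 1.

**Continuity.** The function $M_h(z)$ is the increasing limit of the continuous functions $\mathbb E_z\Pi(Z_n)$. It is therefore positive and lower semicontinuous. By symmetry and part 1, so is $1-M_h$.

**Strict monotonicity.** Let $z\preceq z'$ be distinct. Drive both chains by the same independent uniform variables, with $X_n=\mathbf 1\{U_n<p_n\}$. Induction gives $Z_n\preceq Z'_n$, so mastery for the first chain implies mastery for the second.

With positive probability both practice at round $0$, after which $p_1>p_1'$. The first chain then delegates forever while the second practices forever with probability $\prod_{n\ge1}(p_n-p_n')$, computed along those action sequences. All factors are positive, and both $1-p_n$ and $p'_n$ are summable. The product is positive, so $M_h(z)<M_h(z')$.

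**Level sets.** The limit of $\Pi$ and symmetry show that $M_h\to1$ as $p\to0$ and $M_h\to0$ as $p\to1$.

Fix $p,\bar p\in(0,1)$. There is $n$ such that $p_n\ge\bar p$ whenever $p_0=p$ and $\theta_0,\dots,\theta_n\le\theta_a/2$. The latter condition holds surely for small $\theta_0$, since $\theta_{j+1}\le(1+h\sup\alpha)\theta_j$. Hence $M_h(\theta_0,p)=\mathbb EM_h(Z_n)\le M_h(\theta_a,\bar p)$. Letting $\bar p\to1$ shows that $M_h\to0$ as $\theta\to0$. Symmetrically, $M_h\to1$ as $\theta\to1$.

Each horizontal and each vertical line thus meets $\{M_h=q\}$ exactly once. By strict monotonicity, this set is the graph of an increasing bijection of $(0,1)$, which is a homeomorphism. ∎

### 6.2 Proof of Theorem 3.2: cost of crossing

Put $Q_R=\{u\le-R,\ v\ge R\}$. This set lies in $B_-$ for large $R$.

**Lemma 6.1 (Recovery from deep dependence).** *For every $K>0$ and all large $R$, we have $M_h\le e^{-K/h}$ on $Q_R$ for all small $h$.*

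*Proof.* Take $-R\le u^\dagger-2$, and let $\tau$ be the first round with $u_n>u^\dagger-1$. Practice raises $u$ by at most $Lh$, for a constant $L$, and delegation lowers it. Mastery thus requires at least $k=\lceil1/(Lh)\rceil$ practice rounds before $\tau$.

Before $\tau$ we have $1-p_n\le e^{-v_n}\le e^{-R-chn}$. A union bound over the positions of the practice rounds gives

$$
M_h\le\frac1{k!}\Big(\sum_{n\ge0}e^{-R-chn}\Big)^k\le(Ce^{-R})^k .
$$

It suffices that $Ce^{-R}\le e^{-KL}$. ∎

**Lemma 6.2 (Bounded cost gives bounded time).** *Fix a bounded set $O$, constants $K,R$, and an open ball $N$ centered at $z^\dagger$. There is $T$ such that every path from $O$ that stays in $B_-\cup\Gamma$ on $[0,T]$ and has $J_T\le K$ meets $N\cup Q_R$ by time $T$.*

*Proof.* In $B_-\cup\Gamma$, the coordinate $v$ decreases only where $u>u^\dagger$, and there $v>v^\dagger$. So $v(t)\ge\min\{v(0),v^\dagger\}$. Where $u\ge u^\dagger+1$, we have $\varphi\le-c$, and hence

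$$
\dot u\le-c+C|a-p|\le C'\,\mathrm{KL}(a\|p).
$$

The paths in question therefore stay in a set $D=(B_-\cup\Gamma)\cap\{u\le\bar u,\ v\ge\underline v\}$ that does not depend on $T$.

Choose $u_1,v_1$ with $(u_1,\underline v),(\bar u,v_1)\in B_-$. Each point of $D$ is either $\preceq$ one of these two points, or lies in the compact set $D\cap\{u\ge u_1,v\le v_1\}$. Let $N'$ be the ball concentric with $N$ of half its radius. By Lemma 5.1, compactness and order preservation, all ODE trajectories from $D$ meet $N'\cup Q_{R+1}$ within a common time $T_0$.

By the inequalities of Gronwall and Pinsker, a path of cost $\epsilon$ on an interval of length $T_0$ stays within $C\sqrt\epsilon$ of the ODE trajectory with the same starting point. So each such interval on which our path avoids $N\cup Q_R$ costs at least some $\epsilon_0>0$. Take $T=(\lfloor K/\epsilon_0\rfloor+1)T_0$. ∎

**Elementary properties of $V$.** The control $a\equiv0$ eventually takes any state into $B_+$, and $a\equiv1$ takes it into $B_-$. So $V$ is finite.

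On $\Gamma$, the field $f$ is tangent and $f_0-f=p(\alpha+\beta,0)$. Since $\bar\psi'>0$, the field $f_0$ points strictly into $B_+$. Likewise, $f_1$ points strictly into $B_-$. Consequently, $B_+$ can be entered from $\Gamma$ at arbitrarily small cost, and $V(z)\to0$ as $z\to z^\dagger$.

Let $V_+=V\mathbf 1_{B_-}$. We prove that, for every $z$,

$$
-h\log M_h(z')\longrightarrow V_+(z)\qquad\text{as }(h,z')\to(0,z).\tag{6}
$$

**Lower bound on $M_h$.** By the reflection of Lemma 6.1, $M_h\ge1/2$ on $Q^+=\{u\ge R,v\le-R\}$ for large $R$ and small $h$. Choose a control that takes $z$ into $B_+$ at cost less than $V_+(z)+\epsilon$. Continue with $a=p$, at no cost, until the path lies in the interior of $Q^+$.

The block averages of this control converge to it in $L^1$, and paths and costs are continuous under $L^1$ convergence. For large $m$, small $h$ and $z'$ near $z$, Lemma 5.2 therefore gives an event of probability at least $e^{-(V_+(z)+2\epsilon)/h}$ on which the chain ends in $Q^+$. By the Markov property, the upper limit in (6) is at most $V_+(z)$.

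**Positivity of $V$.** Comparing this bound with Lemma 6.1 gives $\inf_{Q_R}V\to\infty$ as $R\to\infty$. Fix $R$ with $V\ge1$ on $Q_R$. The ODE trajectory from $z\in B_-$ reaches $Q_{R+1}$ at some time $T$. Every path with sufficiently small $J_T$ stays in $B_-$ up to time $T$ and ends in $Q_R$. Hence $V(z)>0$.

**Upper bound on $M_h$.** Only $z\in B_-$ needs proof. Take $0<K<V(z)$. Choose $R$ as in Lemma 6.1, and a ball $N$ centered at $z^\dagger$ on which $V<V(z)-K$. Every path satisfies $V(z)\le J_t+V(z(t))$, so paths from $z$ of cost at most $K$ avoid $\Gamma\cup N$. By Lemma 6.2, there is $T$ such that every path from $z$ with $J_T\le K$ meets $Q_{R+1}$.

Apply Lemma 5.2 with $\epsilon$ small. If $J_T(z,a^{\mathbf k})\le K$, then on $E_{\mathbf k}$ the chain meets $Q_R$. The other events $E_{\mathbf k}$ have total probability at most $e^{-(K-C\epsilon-o(1))/h}$. The strong Markov property gives

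$$
M_h(z')\le e^{-K/h}+e^{-(K-C\epsilon-o(1))/h}.
$$

Let $(h,z')\to(0,z)$, then $m\to\infty$, and then $K\uparrow V(z)$. This proves (6).

**Conclusion.** Convergence in the sense of (6) implies that $V_+$ is continuous and that the convergence is locally uniform. The symmetric statements hold for $1-M_h$ and $V\mathbf 1_{B_+}$. Finally, $-h\log\Phi(y/\sqrt h)\to\frac12\min\{y,0\}^2$. Applying this to both tails, and using the monotonicity of $\Phi$, gives $Y_h(z')\to r(z)$ as $(h,z')\to(0,z)$. ∎

### 6.3 Proof of Theorem 3.3: complete expansion

We use Lemma 3.5. Its proof in Section 6.5 relies only on Sections 5 and 6.2. In this subsection, $\mathbb E$ averages over $X\sim\mathrm{Bern}(p)$ at the current state.

**An exact identity.** For a function $R$, put $D_x^hR=(R(T_xz)-R(z))/h$ and

$$
\mathcal N_h[R](z)=\mathbb E\int_0^{D_X^hR}\exp\big(-R(z)t-\tfrac12ht^2\big)\,dt .
$$

A change of variables in the Gaussian integral gives

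$$
\mathbb E\,\Phi\Big(\frac{R(T_Xz)}{\sqrt h}\Big)-\Phi\Big(\frac{R(z)}{\sqrt h}\Big)
=\sqrt h\;\Phi'\Big(\frac{R(z)}{\sqrt h}\Big)\,\mathcal N_h[R](z).\tag{7}
$$

For smooth $R$, the function $D_x^hR=\int_0^1\nabla R(z+thF_x)\cdot F_x\,dt$ is smooth up to $h=0$, with $D^0_xR=\nabla R\cdot f_x$.

By Lemma 3.5, $\mathbb Ee^{-rD_X^0r}=e^{H(z,-\nabla V)}=1$. Thus $\mathcal N_0[r]=0$ off $\Gamma$, and by continuity on all of $\Omega$. The linearization of $\mathcal N_0$ at $r$ is

$$
\mathcal LW=b\cdot\nabla W-\varrho W,\qquad 
\varrho=\mathbb E\int_0^{D_X^0r}te^{-rt}\,dt\ \ge0 .
$$

At the saddle, $\nabla r$ is a nonzero normal to $\Gamma$, so $D_0^0r-D_1^0r=(\alpha+\beta)\partial_ur\ne0$. Hence $\varrho(z^\dagger)>0$.

**The coefficients.** Let $\zeta_t$ be the flow of $b$. For any smooth $F$ on $\Omega$, the function

$$
W(z)=\int_0^\infty F(\zeta_tz)\exp\Big(-\int_0^t\varrho(\zeta_\tau z)\,d\tau\Big)dt\tag{8}
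$$

is smooth and solves $\mathcal LW=-F$. To justify smoothness, note that compact subsets of $\Omega$ converge to the sink uniformly and exponentially. The variational equations then show, by induction, that each spatial derivative of $\zeta_t$ is bounded in $t$, locally uniformly in $z$. Each derivative of the integrand is thus bounded by a polynomial in $t$ times $e^{-ct}$.

Let $r_0=r$. For $j\ge1$, the coefficient of $h^j$ in the Taylor expansion of $\mathcal N_h[\sum_ih^ir_i]$ is $\mathcal Lr_j$ plus a smooth function determined by $r_0,\dots,r_{j-1}$. Define $r_j$ by (8) so that this coefficient vanishes.

Fix $k\ge1$ and put $R=\sum_{j\le k}h^jr_j$. Then $\mathcal N_h[R]=O(h^{k+1})$ locally uniformly. Also let $\omega>0$ be the solution (8) of $\mathcal L\omega=-1$.

**A barrier.** Let $K\subset\Omega$ be compact. Add to it a closed neighborhood of the sink and all forward orbits. The enlarged set, still called $K$, is compact and forward invariant. Choose a bounded open set $U$ with $K\subset U\subset\overline U\subset\Omega$.

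Take a smooth $F\ge0$ whose zero set is $K$, and put $L(z)=\int_0^\infty F(\zeta_tz)\,dt$. Locally, the integral runs over a bounded interval. So $L$ is smooth, vanishes exactly on $K$, and satisfies $b\cdot\nabla L=-F$.

Let $3\delta=\min_{\partial U}L>0$. For $\epsilon\in(0,1)$, define

$$
y=(L-\delta)_+,\qquad W=\epsilon y^{k+2}+h^k\omega,\qquad \mathcal E=\epsilon y^{k+1}+h^k .
$$

The function $W$ is $C^2$. Since $\varrho\ge0$ and $F$ has a positive minimum on $\overline U\cap\{L\ge\delta\}$,

$$
\mathcal LW\le-c\,\mathcal E\quad\text{on }\overline U .\tag{9}
$$

In the rest of this proof, constants depend on $\epsilon$ only when indicated.

Within distance $O(h)$ of $z\in\overline U$, the first and second derivatives of $y^{k+2}$ are $O((y(z)+h)^{k+1})$ and $O((y(z)+h)^k)$, respectively. Young's inequality gives $h(y+h)^k\le\epsilon y^{k+1}+C_\epsilon h^{k+1}$. Therefore

$$
|W|+|D_x^hW|\le C\mathcal E,\qquad |D_x^hW-D_x^0W|\le(C\epsilon+C_\epsilon h)\,\mathcal E .
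$$

Now $\mathcal N_h[R]$ is a smooth function of $(z,h,R,D_0^hR,D_1^hR)$, and these arguments are within $O(h)$ of their values at $h=0$. Moreover, $\mathcal N_h[R]=O(h\mathcal E)$ and $\mathcal E\le C(\epsilon+h)$. Taylor's theorem gives

$$
\big|\mathcal N_h[R\pm W]\mp\mathcal LW\big|\le(C\epsilon+C_\epsilon h)\,\mathcal E .
$$

Fix $\epsilon$ small. By (9), for all small $h$,

$$
\mathcal N_h[R+W]\le0\le\mathcal N_h[R-W]\quad\text{on }U.
$$

**Comparison.** By Theorem 3.1, the chain leaves $U$ almost surely. Its exit point is within $O(h)$ of $\partial U$. For small $h$, such points lie in a fixed compact subset of $\Omega$ and satisfy $W\ge\epsilon\delta^{k+2}$. By Theorem 3.2, $Y_h-R\to0$ uniformly there. Hence $R-W\le Y_h\le R+W$ at every exit point.

By (7), the stopped process $\Phi((R+W)(Z_n)/\sqrt h)$ is a bounded supermartingale. With $R-W$ in place of $R+W$, it is a bounded submartingale. The process $M_h(Z_n)$ is a bounded martingale. Optional stopping gives $R-W\le Y_h\le R+W$ throughout $U$. On $K$ we have $W=h^k\omega$, which proves (4). ∎

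### 6.4 Proof of Theorem 3.4: Gaussian window and crossing probability

Put $y=\psi(\theta)-p$. By Lemma 3.5, there is a smooth positive function $\tilde s$ such that $r=y/\tilde s(\theta)+O(y^2)$ near $\Gamma$. We first show that $\tilde s=s$.

Along (3), differentiation gives $\dot y=\gamma(\theta)y+O(y^2)$. On $\Gamma$, the variable $D=D_X^0r$ has mean zero, and its two values differ by $\sigma/\tilde s$. Thus $\mathbb ED^2=\nu/\tilde s^2$ there.

Expanding $\mathcal N_0[r]=0$ gives $f\cdot\nabla r=\frac12r\,\mathbb ED^2+O(r^2)$. Comparing coefficients of $y$, we obtain

$$
\frac{d}{dt}\tilde s^2=2\gamma\tilde s^2-\nu\qquad\text{along }\Gamma.\tag{10}
$$

At the saddle, $dy$ is a left eigenvector of the Jacobian with eigenvalue $\gamma(\theta_a)=\sigma(\theta_a)>0$. This eigenvalue must be $\lambda$. Since $\tilde s$ stays bounded along each forward trajectory in $\Gamma$, integrating (10) to infinity yields (5). At the saddle, (10) gives $s^2=\nu/(2\lambda)=\frac12\lambda p^\dagger(1-p^\dagger)$. This proves part 1.

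For part 2, let $x=y/(s\sqrt h)$. On a thin strip $|y|\le\delta$ over a compact skill interval, Theorem 3.3 gives

$$
\Phi^{-1}(M_h)=x+O\big(\sqrt h\,(1+x^2)\big).\tag{11}
$$

For small $\delta$ and $h$, the error is also at most $|x|/2+1$. The mean value theorem then gives

$$
|M_h-\Phi(x)|\le C\sqrt h\,(1+x^2)\,e^{-(|x|/2-1)_+^2/2}\le C'\sqrt h .
$$

On the edges of the strip, both functions are within $O(\sqrt h)$ of $0$ or $1$. Monotonicity in $p$ extends the bound outside the strip. On $\{M_h=q\}$, this bound shows that $x$ stays bounded, and (11) gives the formula for $\psi_{h,q}$.

For part 3, we have $\mathrm{Err}_h=\Phi(-|Y_h|/\sqrt h)$ for small $h$, and $Y_h^2/(2h)=V/h+rr_1+O(h)$. Apply $\Phi(-x)=x^{-1}\Phi'(x)(1+O(x^{-2}))$. ∎

### 6.5 Proof of Lemma 3.5: regularity of the crossing cost

Let $a^*(z,\xi)=p\,e^{\xi\cdot f_1-H(z,\xi)}\in(0,1)$. Direct calculation gives $H_\xi=f_{a^*}$ and

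$$
\mathrm{KL}(a\|p)-\xi\cdot f_a+H(z,\xi)=\mathrm{KL}(a\|a^*).\tag{12}
$$

Consider Hamilton's equations $\dot z=H_\xi$, $\dot\xi=-H_z$. Their flow is complete, because $H_\xi$ is bounded and $|H_z|\le C(1+|\xi|)$. With $A=\partial_zH_\xi$ and the positive semidefinite matrix $\Sigma=H_{\xi\xi}$, the linearized equations are

$$
\dot{\delta z}=A\,\delta z+\Sigma\,\delta\xi,\qquad 
\dot{\delta\xi}=-H_{zz}\,\delta z-A^{\mathsf T}\delta\xi .\tag{13}
$$

On the invariant plane $\xi=0$ the flow is (3). There $H_{zz}=0$, $A=Df$, and $\Sigma=\operatorname{diag}(p(1-p)(\alpha+\beta)^2,0)$.

**Step 1: a smooth solution near the saddle.** Let $\lambda$ and $-\mu$ be the eigenvalues of $A$ at $(z^\dagger,0)$, and choose $w\neq0$ with $A^{\mathsf T}w=\lambda w$. The vector $w$ is normal to $\Gamma$, so $w^{\mathsf T}\Sigma w>0$. Put

$$
P_0=\frac{2\lambda\,ww^{\mathsf T}}{w^{\mathsf T}\Sigma w}.
$$

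At this equilibrium, (13) has eigenvalues $\pm\lambda,\pm\mu$. The plane $\delta\xi=-P_0\delta z$ is invariant, with eigenvalues $-\lambda,-\mu$, so it is the stable subspace.

By the stable manifold theorem, the local stable manifold is a smooth graph over $z$. The symplectic form vanishes on it, since the flow preserves that form and contracts tangent vectors. The graph is therefore $\xi=-\nabla S(z)$ for a smooth $S$ with $S(z^\dagger)=0$ and $\nabla^2S(z^\dagger)=P_0$.

Conservation of $H$ gives $H(z,-\nabla S)=0$. The manifold contains $\Gamma\times\{0\}$ locally, so $S=0$ on $\Gamma$. The field $b=H_\xi(z,-\nabla S)$ has a hyperbolic sink at $z^\dagger$.

**Step 2: $V=S$ near the saddle.** In this step, write $a^*=a^*(z,-\nabla S(z))$. By (12), every path in the domain of $S$ satisfies

$$
J_t+S(z(t))-S(z(0))=\int_0^t\mathrm{KL}(a\|a^*)\,d\tau .\tag{14}
$$

Choose a positive definite quadratic form $E$ in $z-z^\dagger$ with $b\cdot\nabla E\le-cE$ on a small ellipse $N_0=\{E\le e_0\}$. Following $b$ and letting $t\to\infty$ in (14) shows that $0\le V\le S$ on $N_0$.

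Along any path in $N_0$,

$$
\dot E\le-cE+C\sqrt E\,|a-a^*|\le C_1\,\mathrm{KL}(a\|a^*).
$$

Suppose a path starts in $\{E\le e_0/2\}$ and first meets $\partial N_0$ at a point $y$. By (14), its cost so far is at least $(e_0/(2C_1)-S(y))_+$. Its total cost to reach $\Gamma$ afterward is thus at least

$$
m_0=\min_{y\in\partial N_0}\Big[V(y)+\Big(\frac{e_0}{2C_1}-S(y)\Big)_+\Big].
$$

We have $m_0>0$, because $V(y)=0$ implies $y\in\Gamma$ and hence $S(y)=0$. A path that reaches $\Gamma$ inside $N_0$ costs at least $S(z(0))$, again by (14). So $V=S$ on the open set $\{E<e_0/2,\ S<m_0\}$. Fix an ellipse $N=\{E<e_1\}$ whose closure lies in this set.

**Step 3: optimal paths.** Call a path on $[0,\infty)$ *optimal* if $J_t+V(z(t))=V(z(0))$ for all $t$. On any path, the left side is nondecreasing in $t$.

A path that reaches $\Gamma$ can remain there at no cost. Hence $V(z)=\inf_a[J_1+V(z(1))]$. The infimum is attained: controls are weakly compact in $L^2$, weak convergence implies uniform convergence of paths, the cost is convex in $a$, and $V$ is continuous. Concatenating minimizers gives an optimal path from every state.

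Along an optimal path, $V$ is nonincreasing. So the path never leaves $\Gamma$ after meeting it. If it starts in a bounded open set $O$, it also avoids $Q_R$ and its reflection for large $R$. By Lemma 6.2 and symmetry, it enters $N$ by a time $T=T(O)$. By (14), it then follows $b$ and stays in $N$.

An optimal path from $O$ minimizes $J_T+V(z(T))$ with a free endpoint, and $V=S$ near that endpoint. Pontryagin's maximum principle for this free-endpoint problem [6] gives an absolutely continuous $\xi$ such that

$$
\xi(T)=-\nabla S(z(T)),\qquad \dot\xi=-\partial_z\big[\xi\cdot f_a-\mathrm{KL}(a\|p)\big],
$$

and $a(t)$ maximizes the bracket almost everywhere. By (12), $a=a^*(z,\xi)$, and $(z,\xi)$ solves Hamilton's equations.

Let $\Lambda$ be the immersed invariant surface obtained by flowing $\{(y,-\nabla S(y)):y\in N\}$ backward. We have shown that each optimal path lifts to an orbit in $\Lambda$. The lift is determined by the path's tail in $N$.

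For $y$ near $\overline N$, let $(G(y),\Xi(y))$ be the time $-T$ image of $(y,-\nabla S(y))$. Put

$$
I(y)=S(y)+\int_0^T(\xi\cdot\dot z-H)\,dt,
$$

integrating along this orbit. By (12), the integral is the cost of the projected path. Its first variation is the boundary term $[\xi\cdot\delta z]_0^T$, so $dI=-\Xi\cdot dG$. For $z\in O$,

$$
V(z)=\min\{I(y):y\in\overline N,\ G(y)=z\},\tag{15}
$$

and the minimizers correspond exactly to the optimal paths from $z$.

**Step 4: the regular set.** Let $\Omega$ consist of the states $z$ with the following two properties:

- There is exactly one optimal path from $z$.
- At the initial point of its lift, the tangent plane to $\Lambda$ contains no nonzero vertical vector $(0,\delta\xi)$.

For $z\in O$, this means that (15) has a unique minimizer $y$ and that $DG(y)$ is invertible.

In that case, compactness and continuity of $V$ show that minimizers for nearby states are close to $y$. They are therefore given by the local inverse of $G$. So $\Omega$ is open, $V=I\circ G^{-1}$ is smooth on it, and $-\nabla V=\Xi\circ G^{-1}$. In particular, $H(z,-\nabla V)=0$, and optimal paths follow $b$ while in $\Omega$.

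Next let $z\in O$ be a regular value of $G|_{\overline N}$. Then (15) has finitely many minimizers $y_i$. Near $z$, all minimizers lie on the corresponding local inverse branches $G_i^{-1}$. The functions $I\circ G_i^{-1}$ have distinct gradients $-\Xi(y_i)$ at $z$, because $(G,\Xi)$ is injective. Ties between them therefore form a null set near $z$, and all other nearby points lie in $\Omega$.

By Sard's theorem, almost every $z\in O$ is a regular value. A countable covering shows that $\Omega$ has full measure.

**Step 5: $\Gamma\subset\Omega$.** From a point of $\Gamma$, the only optimal path is the zero-cost ODE trajectory, and its lift has $\xi=0$. Let $(\delta z,\delta\xi)$ solve (13), be tangent to $\Lambda$, and satisfy $\delta z(0)=0$. Then

$$
\frac d{dt}(\delta\xi\cdot\delta z)=\delta\xi^{\mathsf T}\Sigma\,\delta\xi\ge0 .
$$

The product $\delta\xi\cdot\delta z$ starts at zero. It also tends to zero, because tangent vectors to the stable manifold decay. Hence $\Sigma\,\delta\xi\equiv0$, and (13) gives $\delta z\equiv0$. For large $t$ we have $\delta\xi=-\nabla^2S\,\delta z=0$, so the solution is trivial.

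**Step 6: forward invariance.** Let $z(t)$ be the optimal path from a point of $\Omega$. Each $z(t)$ has a unique optimal path, since a second one would give a second optimal path from $z(0)$ by concatenation.

Suppose $t_1>0$ is the first time at which $z(t)\notin\Omega$. For $t<t_1$, the tangent plane to $\Lambda$ is $\delta\xi=-P(t)\delta z$, where $P(t)=\nabla^2V(z(t))$. By (13),

$$
\dot P=P\Sigma P-PA-A^{\mathsf T}P+H_{zz}.\tag{16}
$$

Let $\dot\Psi=A\Psi$, with $\Psi(0)$ the identity. As quadratic forms, $\frac d{dt}(\Psi^{\mathsf T}P\Psi)\ge\Psi^{\mathsf T}H_{zz}\Psi$. So $P$ is bounded below on $[0,t_1)$.

For an upper bound, fix $T>t_1$ with $z(T)\in N$. Starting from $z'$ near $z(t)$, apply the same control on $[t,T]$, and add $S$ at the endpoint to its cost. The resulting smooth function of $z'$ is at least $V$, with equality at $z(t)$. Its Hessian there is bounded uniformly for $t\le t_1$. So $P$ is bounded above.

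The limiting tangent plane at $t_1$ therefore contains no nonzero vertical vector. This gives $z(t_1)\in\Omega$, a contradiction, and proves part 2 of the lemma.

**Step 7: smoothness of $r$.** Off $\Gamma$, smoothness of $r$ on $\Omega$ follows from $V>0$. Along $\Gamma$ we have $H_{zz}=0$. If $P$ vanished at one time, (16) would force it to vanish forever, contradicting $P(t)\to P_0\ne0$. So $\nabla^2V\ne0$ on $\Gamma$.

Both $V$ and $\nabla V$ vanish on $\Gamma$, and $V\ge0$. Taylor's formula gives $V=(\bar\psi(u)-v)^2\,\widetilde V$ near $\Gamma$, with $\widetilde V$ smooth and positive. Thus $r=(\bar\psi(u)-v)\sqrt{2\widetilde V}$ is smooth, and its gradient does not vanish on $\Gamma$. ∎

## 7 Conclusions, limitations, and future work

In the stochastic model, every learner eventually commits to practice or to delegation, but no interior initial state makes either outcome certain. The separatrix of [11] lies within $O(h)$ of the curve of even odds. Chance matters in a window of width of order $\sqrt h$ around it, and farther away the probability of reversal is governed by a relative-entropy cost.

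Our asymptotic estimates are locally uniform, and we do not give numerical values for their error constants. On the possibly empty null set outside $\Omega$, we prove only the exponential rate. We also take the default skill to be zero and treat only the randomness of the delegation decision. It remains open whether $\Omega$ is the whole open square for specification (2), and how the expansion changes near the corners or under noisy evaluation.
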